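\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\osc{\operatorname{osc}}
\def\Lmap{\operatorname{Lmap}}
\def\Rr{\operatorname{Rr}}
\def\Fr{{\rm Fr}}
\def\cD{{\cal D}}
\def\cM{{\cal M}}
\def\R{{\mathbb R}}

\begin{document}

\title{Intrinsically Unbiased Estimation from Complex Wishart Matrices: Sharp Risk Bounds and Non-existence of a Uniformly Best Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the Riemannian risk of an intrinsically unbiased estimator of a $p\times p$ covariance matrix can be, given $N\geq2$ independent complex Wishart matrices with $n$ degrees of freedom in total. A scalar multiple of the sample mean is intrinsically unbiased, and we find its risk in closed form. We prove that it is exactly minimax among all intrinsically unbiased estimators, in every dimension. At each individual covariance matrix it is optimal up to a relative error $Ce^{-cn/p}$, with absolute constants, which gives the sharp form of the intrinsic Cram\'er--Rao bound on the risk to all orders in $1/n$. The error term cannot be removed: for $p\geq3$ no intrinsically unbiased estimator has uniformly smallest risk, although the sample mean is complete and sufficient.
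\end{abstract}

\section{Introduction}
In this paper we determine how well complex Wishart matrices can be combined without intrinsic bias, when error is measured by the affine-invariant Riemannian distance.

Averaged covariance and spectral matrices are used in group studies of brain signals. With this application in mind, Zhuang and Walden compared the sample mean with the sample Fr\'echet mean, first by classical criteria \cite{ZW1} and then by intrinsic bias and Riemannian risk \cite{ZW2}. They showed that both have a bias vector field proportional to the true covariance matrix, and that the sample mean has the smaller bias. Their risk comparisons, asymptotic or scalar, also favour it. Since either bias disappears on rescaling, these are essentially two members of one large class, the intrinsically unbiased estimators. It is natural to ask for the best member of that class.

For ordinary bias and mean square error the Lehmann--Scheff\'e theorem answers this at once. Intrinsic counterparts of the classical theorems were developed by Oller and Corcuera \cite{OC}; see also \cite{Hendriks,GO}. However, the logarithmic map is nonlinear. Conditioning on the sample mean can change the intrinsic bias, and ordinary completeness does not imply that an intrinsically unbiased function of it is unique. Smith \cite{Smith} derived the intrinsic Cram\'er--Rao bound for covariance matrices, which is $p^2/n$ apart from curvature terms, and observed that the sample covariance matrix does not attain it. Later work treats submanifolds and quotients \cite{Boumal}, elliptical data \cite{Breloy} and Bayesian bounds \cite{Bouchard}. To our knowledge it has not been decided whether the gap is the fault of the estimator or of the bound.

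Our main contribution concerns this question. Let $T_0$ be the sample mean rescaled to be intrinsically unbiased, and let $R_0$ be its risk, given explicitly in \eqref{eq:R0}. Assuming no equivariance or smoothness of the competing estimators, we prove the following.
\begin{enumerate}
\item Every intrinsically unbiased estimator has worst-case risk at least $R_0$ (Theorem~\ref{th:minimax}).
\item Every such estimator has risk at least $(1-Ce^{-cn/p})R_0$ at every covariance matrix (Theorem~\ref{th:point}).
\item For $p\geq3$ some such estimator has risk below $R_0$ at any prescribed covariance matrix, and there is no uniformly best one (Theorem~\ref{th:none}).
\end{enumerate}
The proofs adapt, respectively, the Hunt--Stein argument \cite{Kiefer,JS}, Bhattacharyya's higher derivatives \cite{Bhat} and Barankin's duality \cite{Barankin}. In each case the new difficulty is that the constraint is nonlinear in the estimator.

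\section{Preliminaries}

\subsection{Complex Wishart matrices}
Let $S_1,\ldots,S_N$ be independent with $KS_i\sim{\cal W}_p^C(K,\Sigma)$ \cite{Goodman}, where $K\geq p$ and $N\geq2$. Put $n=NK\geq2p$. The sample mean $\bar S$ is complete and sufficient, and $n\bar S\sim{\cal W}_p^C(n,\Sigma)$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\Fr$ for the Frobenius norm. The digamma function is $\psi$, and its divided difference is
\[
\psi[x,y]=\frac{\psi(x)-\psi(y)}{x-y}=\sum_{i\geq0}\frac1{(x+i)(y+i)},\qquad \psi[x,x]=\psi'(x).
\]

\subsection{Riemannian manifold}
Let $\cM$ be the manifold of positive definite Hermitian matrices, with distance and logarithmic map
\[
d(\Sigma,T)=\|\log(\Sigma^{-1/2}T\Sigma^{-1/2})\|_\Fr,\qquad
\Lmap_\Sigma(T)=\Sigma^{1/2}\log(\Sigma^{-1/2}T\Sigma^{-1/2})\Sigma^{1/2}.
\]
Congruences $T\mapsto gTg^H$ are isometries. The unit-speed geodesics through $T$ are $T_\tau=T^{1/2}e^{\tau A}T^{1/2}$, with $A$ Hermitian and $\|A\|_\Fr=1$. Convexity on $\cM$ always means convexity along geodesics. Set $f(T)=\frac12d^2(I,T)$.

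\subsection{Derivatives of the logarithmic map}
For a complex matrix $Y$ with $\|Y\|\leq\frac12$ define
\begin{equation}\label{eq:L}
L(Y,T)=\int_0^\infty\Big[(I+Y+sT^{-1})^{-1}-\frac{(I+Y)^{-1}}{1+s}\Big]\frac{ds}s .
\end{equation}
This is holomorphic in $Y$. For Hermitian $Y$ it equals $\Lmap_\Sigma(T)$ with $\Sigma=(I+Y)^{-1}$, and $L(0,T)=\log T$. The next lemma bounds mixed derivatives of the squared distance. Related bounds for derivatives in a single argument are in \cite{HNW}.

\begin{lemma}\label{lem:geo}
Let primes denote derivatives along a unit-speed geodesic. For every complex matrix $B$:

(i) $f''\geq1$ and $|(\tr B\log T)''|\leq\frac9{16}\|B\|f''$;

(ii) $|(\tr BL(Y,T))'|\leq4\sqrt p\,\|B\|$ and $|(\tr BL(Y,T))''|\leq20\|B\|$.
\end{lemma}
\begin{IEEEproof}
Work in a basis where $T=\diag(\lambda_i)$. Let $Q=\diag(q_i)$ with $q_i=\lambda_i/(\lambda_i+s)$, and $V=(Q(I-Q))^{1/2}$, so that $\int_0^\infty V^2ds/s=I$. Differentiating $R=(I+Y+sT_\tau^{-1})^{-1}$ at $\tau=0$ gives
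\[
R'=(I+QY)^{-1}VAV(I+YQ)^{-1},\qquad
R''=(I+QY)^{-1}VA(2X-I)AV(I+YQ)^{-1},
\]
where $X=(I-Q)^{1/2}(I+Q^{1/2}YQ^{1/2})^{-1}(I-Q)^{1/2}$ has norm at most $2$. Their trace norms are at most $4\|VA\|_\Fr\|V\|_\Fr$ and $20\|VA\|_\Fr^2$. Integration and Cauchy--Schwarz give (ii).

For (i), we have $\frac{d}{d\tau}f(T_\tau)=\tr A\log(e^{\tau A/2}Te^{\tau A/2})$. Hence
\[
f''=\sum_{i,j}|A_{ij}|^2\,y_{ij}\coth y_{ij}\geq1,\qquad y_{ij}=\tfrac12\log(\lambda_i/\lambda_j).
\]
When $Y=0$, $R''=VA(I-2Q)AV$, so $|\tr BR''|\leq\|B\|\sum|A_{ij}|^2q_i(1-q_i)|1-2q_j|$. Put $\theta=\tanh y_{ij}$ and substitute $v=2q_j-1$:
\[
\int_0^\infty q_i(1-q_i)|1-2q_j|\frac{ds}s=\frac{1-\theta^2}2\int_{-1}^1\frac{|v|\,dv}{(1+\theta v)^2}
=\frac12+\sum_{k\geq1}\frac{\theta^{2k}}{2k(k+1)}.
\]
Compare this with $y_{ij}\coth y_{ij}=\sum_{k\geq0}\theta^{2k}/(2k+1)$. We have $\frac12+\frac{\theta^2}4\leq\frac9{16}(1+\frac{\theta^2}3)$, and $k(k+1)\geq2k+1$ for $k\geq2$. This proves (i).
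\end{IEEEproof}

\subsection{Triangular random matrices}
For $\alpha\in(0,\infty)^p$, let $E_\alpha$ refer to a lower triangular matrix $u$ with independent entries. Those below the diagonal are standard complex Gaussian, and $u_{jj}>0$ with $u_{jj}^2\sim{\rm Gamma}(\alpha_j,1)$. Write $W_z=ue^{\diag z}u^H$ for $z\in\R^p$. By Bartlett's decomposition, $W_0\sim{\cal W}_p^C(n,I)$ when $\alpha$ equals
\[
\alpha^0=(n,n-1,\ldots,n-p+1).
\]
For distinct $\alpha_j$, Cheliotis \cite{Chel} (see \cite[Cor.~2.8(a)]{FW}) showed that the ordered eigenvalues of $W_0$ have density
\begin{equation}\label{eq:density}
\frac{\Delta(\lambda)\det[\lambda_i^{\alpha_j-1}]\,e^{-\sum\lambda_i}}{{\cal Z}(\alpha)},\qquad
{\cal Z}(\alpha)=\Delta(\alpha)\prod_j\Gamma(\alpha_j),
\end{equation}
where $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Formulas derived from this extend to repeated $\alpha_j$ by continuity.

With derivatives taken at $z=0$, define
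\[
F(\alpha)=E_\alpha f(W_0),\qquad \ell_j(\alpha)=\partial_{z_j}E_\alpha f(W_z),\qquad
m_{jk}(\alpha)=\partial_{z_j}E_\alpha(\log W_z)_{kk},
\]
and $M(\alpha)=(m_{jk})$. Direct differentiation gives
\begin{equation}\label{eq:Pi}
\ell_j=E_\alpha(\log u^Hu)_{jj},\qquad m_{jk}=E_\alpha\Pi_{jk}(u),\qquad
\Pi_{jk}(u)=\int_0^\infty\big|\big((uu^H+s)^{-1}u\big)_{kj}\big|^2ds .
\end{equation}
Since $\int_0^\infty\lambda(\lambda+s)^{-2}ds=1$, both $\Pi(u)$ and $M(\alpha)$ are doubly stochastic.

Let $e_j$ be the $j$th unit vector and $\cD_jh(\alpha)=\alpha_j[h(\alpha+e_j)-h(\alpha)]$. Multiplying $u_{jj}^2$ by $e^\tau$ and differentiating an expectation at $\tau=0$ is the same as applying $\cD_j$, because the score is $u_{jj}^2-\alpha_j$. The first row and the last column of $u$ each have a single nonzero entry. Therefore
\begin{equation}\label{eq:ends}
E_\alpha(\log W_0)_{11}=\cD_1F,\qquad \partial_{z_p}E_\alpha h(W_z)=\cD_pE_\alpha h(W_z).
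\end{equation}
Here and below $h$ is either $f$ or a diagonal entry of the logarithm. Finally, set
\[
w_i(x)=\frac{x}{(x+i)(x+i+1)},\qquad \mu(x,y)=\sum_{i\geq0}w_i(x)w_i(y),
\]
and note that $\sum_{i\geq0}w_i(x)=1$.

\begin{lemma}\label{lem:tri}
(i) $2F(\alpha)=\sum_j\psi^2(\alpha_j)+\sum_{j,l}\psi[\alpha_j,\alpha_l]$. Consequently
\begin{equation}\label{eq:DF}
\cD_jF=\psi(\alpha_j)-\sum_{l\neq j}\sum_{i\geq0}\frac{w_i(\alpha_j)}{\alpha_l+i},\qquad
\cD_j\cD_lF=\mu(\alpha_j,\alpha_l)\quad(j\neq l).
\end{equation}

(ii) If $h$ is invariant under unitary conjugations acting on the last $p-k$ coordinates, then at $z=0$
\[
\sum_{j>k}\partial_{z_j}E_\alpha h(W_z)=\sum_{l>k}\Big[\prod_{j>k,\,j\neq l}\Big(1+\frac1{\alpha_l-\alpha_j}\Big)\Big]\cD_lE_\alpha h(W_0).
\]

(iii) Both partial derivatives of $\mu$ are strictly negative, $\mu(0+,y)=1/(1+y)$, and $\mu(x,y)<1/(3\sqrt{xy})$.
\end{lemma}
\begin{IEEEproof}
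Multiplying the determinant in \eqref{eq:density} by $\sum_i\lambda_i^\tau$ produces the sum over $j$ of the determinants with $\alpha$ replaced by $\alpha+\tau e_j$. Thus $E_\alpha\tr W_0^\tau=\sum_j{\cal Z}(\alpha+\tau e_j)/{\cal Z}(\alpha)$. Differentiate twice at $\tau=0$ and use the harmonicity of $\Delta$ to obtain $F$. Then \eqref{eq:DF} follows from $\cD_j(\alpha_j+i)^{-1}=-w_i(\alpha_j)$ and the recurrence for $\psi$.

For (ii), let $u_2$ be the lower right block of $u$ of size $p-k$. Scaling the last $p-k$ columns scales only $u_2$, so the left side is the covariance of $h(W_0)$ and $\tr u_2u_2^H$. The block to the left of $u_2$ is standard Gaussian. Hence $E\{h(W_0)\mid u_2\}$ depends only on the eigenvalues of $u_2u_2^H$. Apply the same determinant identity, with $\tau=1$, to their density.

For (iii), summation by parts gives
\[
\mu(x,y)=w_0(y)-\sum_{k\geq1}[w_{k-1}(y)-w_k(y)]\frac{x}{x+k},
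\]
with positive brackets. This and symmetry prove the first two claims. Since $w_i(x)=\int_i^{i+1}x(x+v)^{-2}dv$, we have $\sum_iw_i^2(x)<\int_0^\infty x^2(x+v)^{-4}dv=1/(3x)$. Cauchy--Schwarz gives the last claim.
\end{IEEEproof}

\section{Intrinsic Unbiasedness and the Rescaled Sample Mean}
An estimator is a measurable, possibly randomized, $\cM$-valued function of $S_1,\ldots,S_N$.

\begin{definition}\cite{OC,Smith}
An estimator $T$ is \emph{intrinsically unbiased} if its bias vector field $E_\Sigma\{\Lmap_\Sigma(T)\}$ exists and vanishes for every $\Sigma$. Its \emph{Riemannian risk} is $\Rr_\Sigma(T)=E_\Sigma\{d^2(\Sigma,T)\}$.
\end{definition}

Let $\bar\psi=p^{-1}\sum_j\psi(\alpha_j^0)$. By unitary invariance $E_{\alpha^0}\log W_0=\bar\psi I$, as in \cite{Smith,ZW2}. Hence
\[
T_0=ne^{-\bar\psi}\bar S
\]
is intrinsically unbiased. By Lemma~\ref{lem:tri}(i), its risk at every $\Sigma$ is
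\begin{equation}\label{eq:R0}
R_0=2F(\alpha^0)-p\bar\psi^2=\sum_{j=0}^{p-1}\big(\psi(n-j)-\bar\psi\big)^2+\sum_{j,l=0}^{p-1}\psi[n-j,n-l].
\end{equation}
Each divided difference exceeds $1/n$, so $R_0>p^2/n$.

We shall use the Cholesky factorizations $\Sigma=gg^H$ and $n\bar S=tt^H$. Then $t=gu$, where $u$ has parameter $\alpha^0$. Since $g^{-1}\Sigma^{1/2}$ is unitary, $T$ is unbiased at $\Sigma$ exactly when $E\log(g^{-1}Tg^{-H})=0$, and its risk is $E\|\log(g^{-1}Tg^{-H})\|_\Fr^2$.

\section{Worst-Case Risk of Intrinsically Unbiased Estimators}

\begin{theorem}\label{th:minimax}
For all $K\geq p\geq1$ and $N\geq2$, every intrinsically unbiased estimator $T$ satisfies
\[
\sup_\Sigma\Rr_\Sigma(T)\geq R_0 .
\]
Thus $T_0$ is minimax among intrinsically unbiased estimators.
\end{theorem}

We attach a Lagrange multiplier to the bias. It must be small enough for Lemma~\ref{lem:geo}(i) to give convexity, and the following estimates ensure this. For a vector $v$, write $\osc v=\max_jv_j-\min_jv_j$.

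\begin{lemma}\label{lem:wishart}
For real $n\geq2p$ we have $m_{jj}(\alpha^0)\geq1-1/(3\sqrt2)$ for all $j$, and $\osc\ell(\alpha^0)\leq\log6$. In particular $M(\alpha^0)$ is strictly diagonally dominant, and $\det M(\alpha^0)>0$.
\end{lemma}
\begin{IEEEproof}
Let $1\leq k<p$ and $\mu_k=\mu(n,n-k)$. Apply Lemma~\ref{lem:tri}(ii) to $h(W)=(\log W)_{11}$. At $\alpha^0$ the product equals $p-k$ for $l=k+1$ and vanishes otherwise. By \eqref{eq:ends} and \eqref{eq:DF}, $\sum_{j>k}m_{j1}=(p-k)\mu_k$.

Scaling the last $p-k$ columns of $u$ adds to the lower right block of $W_0$ a multiple of the Schur complement of its leading $k\times k$ block. This operation commutes with block diagonal unitary conjugations, and the law of $W_0$ is unitarily invariant. So $\sum_{j>k}m_{ji}$ equals $(p-k)\mu_k$ for all $i\leq k$. As the rows of $M$ sum to one, it equals $1-k\mu_k$ for all $i>k$. Subtracting consecutive sums, and omitting terms with zero coefficient,
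\[
1-m_{jj}=(j-1)\mu_{j-1}+(p-j)\mu_j\leq\frac{p-1}{3\sqrt{n(n-p+1)}}\leq\frac1{3\sqrt2}.
\]

Next let $X=u^Hu$. Concavity of the logarithm gives $-\log(X^{-1})_{jj}\leq(\log X)_{jj}\leq\log X_{jj}$. Here $X_{jj}\sim{\rm Gamma}(n+p-2j+1,1)$. Also $(X^{-1})_{jj}=(1+\|vu_1^{-1}\|^2)/u_{jj}^2$, where $u_1$ is the leading block of size $j-1$ and $v$ is the Gaussian part of row $j$. The variable $\|vu_1^{-1}\|^2$ is distributed as a ratio of independent gamma variables with shapes $j-1$ and $n-j+2$ (and is zero for $j=1$). Hence, for all $j$,
\[
\psi(n-p+1)+\psi(n-p+2)-\psi(n+1)\leq\ell_j\leq\psi(n+p-1).
\]
Since $\psi'(x+1)\leq1/x$, we obtain $\osc\ell\leq\log\frac{n+p-2}{n-p}+\log\frac n{n-p+1}\leq\log6$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:minimax}]
Let $b=M(\alpha^0)^{-1}\ell(\alpha^0)$ and $B=\diag b$. Compare the rows of $Mb=\ell$ at which $b$ is largest and smallest. Lemma~\ref{lem:wishart} gives
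\[
\osc b\leq\frac{\log6}{1-\sqrt2/3}<3.4<\frac{32}9 .
\]
So $B$ is within $16/9$ of a scalar matrix in operator norm. As $\tr\log T$ is affine along geodesics, Lemma~\ref{lem:geo}(i) shows that $f(T)-\tr B\log T$ is convex on $\cM$. Therefore
\[
\lambda(u,P)=\|\log(uPu^H)-B\|_\Fr^2
\]
is convex in $P\in\cM$. The gradient of $E\lambda(u,P)$ at $P=I$ is diagonal, because this function is invariant under conjugation by diagonal sign matrices. Its diagonal is $2(\ell-Mb)=0$. Hence
\begin{equation}\label{eq:equiv}
\inf_PE\lambda(u,P)=E\lambda(u,I)=R_0+\|B-\bar\psi I\|_\Fr^2 .
\end{equation}

Now write an intrinsically unbiased estimator as $T=e^{-\bar\psi}tPt^H$. By sufficiency, the conditional law of $P$ given $t$ does not depend on $g$. Unbiasedness says that $E_g\log(uPu^H)=\bar\psi I$, so
\begin{equation}\label{eq:shift}
E_g\lambda(u,P)=\Rr_\Sigma(T)+\|B-\bar\psi I\|_\Fr^2 .
\end{equation}
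The triangular group is solvable, hence amenable \cite{BM}. There are thus probability densities $\chi_i$, with respect to right Haar measure, such that $\int|\chi_i(tu^{-1})-\chi_i(t)|\,dt\to0$ for every $u$. For $\theta>0$, the substitution $t=gu$ gives
\[
\int\chi_i(g)E_g\{\lambda\wedge\theta\}\,dg\geq\inf_PE\{\lambda(u,P)\wedge\theta\}-\theta\,E\int|\chi_i(tu^{-1})-\chi_i(t)|\,dt .
\]
Letting $i\to\infty$ shows that $\sup_gE_g\lambda\geq\inf_PE\{\lambda(u,P)\wedge\theta\}$. The functions $P\mapsto E\{\lambda(u,P)\wedge\theta\}$ are continuous, increase with $\theta$, and tend to $\theta$ as $P$ leaves compact sets. For large $\theta$ their minimizers therefore lie in a fixed compact set, and their infima increase to \eqref{eq:equiv}. Comparison with \eqref{eq:shift} completes the proof.
\end{IEEEproof}

\section{Risk at a Single Covariance Matrix}

\begin{theorem}\label{th:point}
There are absolute constants $c,C>0$ with the following property. For all $K\geq p\geq1$, $N\geq2$ and $\Sigma\in\cM$, every estimator $T$ whose bias vector field vanishes on a neighbourhood of $\Sigma$ satisfies
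\[
\Rr_\Sigma(T)\geq\big(1-Ce^{-cn/p}\big)R_0+\tfrac14E_\Sigma\{d^2(T,T_0)\}.
\]
\end{theorem}
\begin{IEEEproof}
We may take $\Sigma=I$ and suppose the risk finite. Since $\frac14Ed^2(T,T_0)\leq\frac12\Rr_I(T)+\frac12R_0$, bounded values of $n/p$ are covered by enlarging $C$. So let $n/p$ be large. Below, $C$ denotes varying absolute constants.

Put $Z=\bar S-I$, so that $T_0=\kappa(I+Z)$ with $1\leq\kappa=ne^{-\bar\psi}\leq n/(n-p)$. Fix $r=1/250$ and assume $\log\kappa\leq r$. Let $D=\lfloor c_0n/p\rfloor\geq1$, where $c_0$ is a small absolute constant. Let $G$ be an auxiliary $p\times p$ matrix of independent centred complex Gaussians of variance $1/n$. Integrating the standard tail bounds for the norms of Gaussian and sample covariance matrices \cite[Thms.~4.4.5, 4.6.1]{Ver} gives
\begin{equation}\label{eq:mom}
E\|G\|^{2k}\leq(Cpk/n)^k\quad(k\geq1),\qquad E\|Z\|^{2k}\leq(C(p+k)/n)^k\quad(1\leq k\leq n).
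\end{equation}

\emph{Step 1: statistics with mean zero.} The likelihood ratio of $(I+Y)^{-1}$ to $I$ is proportional to $e^{-n\tr YZ}$. Hence
\begin{equation}\label{eq:con}
E\{L(Y,T)e^{-n\tr YZ}\}=0
\end{equation}
for small Hermitian $Y$. By Lemma~\ref{lem:geo}(ii), $L$ grows at most linearly in $d(I,T)$. The left side is therefore holomorphic near $Y=0$, and \eqref{eq:con} holds for all small complex $Y$.

Let $\varphi$ be a matrix-valued polynomial of degree at most $D$ in the entries of a complex matrix. Denote by $\varphi^{(k)}(Z;G)$ the part of $\varphi(Z+G)$ of degree $k$ in $G$, and by $L^{(k)}(Y,T)$ the part of $L$ of degree $k$ in $Y$. Set
\[
{\cal Q}(Z,T)=\sum_{k=0}^DE_G\tr\big[\varphi^{(k)}(Z;-G)L^{(k)}(G^H,T)\big].
\]
For multi-indices, $E\{G^a\bar G^{a'}\}=\delta_{aa'}a!\,n^{-|a|}$. So ${\cal Q}$ is the result of applying $\tr[\varphi(-\partial/n)\,\cdot\,]$, with $\partial_{ij}=\partial/\partial Y_{ji}$, to the integrand of \eqref{eq:con} at $Y=0$. Therefore
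\begin{equation}\label{eq:zero}
E{\cal Q}(Z,T)=E{\cal Q}(Z,T_0)=0 .
\end{equation}

\emph{Step 2: choice of $\varphi$.} For a power series with homogeneous parts $\varphi_j$ use the norm $|\varphi|=\sum_jr^j\sup_{\|Z\|\leq1}\|\varphi_j(Z)\|$, the supremum being over complex matrices. For degree at most $D$ and $k\geq1$, Cauchy's estimate on a circle of radius $k/D$ gives $|\varphi^{(k)}(\cdot;G)|\leq(eD\|G\|/(kr))^k|\varphi|$. By \eqref{eq:mom}, if $c_0$ is small,
\begin{equation}\label{eq:small}
\sum_{k\geq1}E_G\big\{(2\|G\|)^k\,|\varphi^{(k)}(\cdot;-G)|\big\}\leq\sum_{k\geq1}\Big(\frac{CpD}{nr}\Big)^k|\varphi|\leq r|\varphi| .
\end{equation}

By \eqref{eq:L}, the differential of $T\mapsto\tr BL(Y,T)$ at $T_0$ is $A\mapsto\kappa^{-1}\tr(A\,{\cal J}B)$, where
\[
{\cal J}B=\int_0^\infty\big((I+Y)(I+Z)+s\big)^{-1}B\big((I+Z)(I+Y)+s\big)^{-1}ds .
\]
Expand both inverses in Neumann series. The constant term of ${\cal J}$ is the identity, and its terms are dominated in norm by those of $(1-y-z-yz)^{-1}$, where $y=\|Y\|$ and $z=\|Z\|$. Let ${\cal J}^{(k)}(Y)$ be its part of degree $k$ in $Y$. As operators for the norm $|\cdot|$, ${\cal J}^{(0)}$ is within $r/(1-r)$ of the identity, and ${\cal J}^{(k)}(Y)$ has norm at most $(2\|Y\|)^k$ for $k\geq1$.

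For $\|Z\|\leq r$, the differentials of ${\cal Q}(Z,\cdot)$ and $f$ at $T_0$ are thus $\kappa^{-1}\tr(A\,{\cal A}\varphi(Z))$ and $\kappa^{-1}\tr(A\,\eta(Z))$, where
\[
{\cal A}\varphi=\sum_kE_G\big\{{\cal J}^{(k)}(G^H)\varphi^{(k)}(\cdot;-G)\big\},\qquad
\eta(Z)=(I+Z)^{-1}\log(\kappa(I+Z)).
\]
We have $|\eta|\leq3r$, and $|{\cal A}\varphi-\varphi|\leq\frac12|\varphi|$ by \eqref{eq:small}. Truncation to degree $D$ is a contraction. We can therefore choose $\varphi$ of degree at most $D$, with $|\varphi|\leq6r$, such that ${\cal A}\varphi-\eta$ has no terms of degree at most $D$. Writing $\omega=(\|Z\|/r)^D$, we then have
\begin{equation}\label{eq:res}
\|{\cal A}\varphi(Z)-\eta(Z)\|\leq12r\omega\qquad(\|Z\|\leq r).
\end{equation}

\emph{Step 3: a bound for each value of the data.} Fix $Z$, and let $\Lambda(T)=f(T)-\operatorname{Re}{\cal Q}(Z,T)$ and $d=d(T,T_0)$. By Cauchy's estimate, the bounds of Lemma~\ref{lem:geo}(ii) hold for $L^{(k)}(G^H,\cdot)$ with an extra factor $(2\|G\|)^k$.

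If $\|Z\|\leq r$, then \eqref{eq:small} gives $|{\cal Q}''|\leq20(1+r)6r\leq\frac12$, so $\Lambda''\geq\frac12$ throughout $\cM$. By \eqref{eq:res}, the Riemannian gradient of $\Lambda$ at $T_0$ has length at most $\sqrt p\,\omega$.

If $\|Z\|>r$, then $\omega\geq1$, and the value at $Z$ of a polynomial of degree at most $D$ is bounded by $\omega$ times its norm. So ${\cal Q}(Z,\cdot)$ has Lipschitz constant at most $4\sqrt p(1+r)6r\omega\leq\sqrt p\,\omega$. Also $f''\geq1$, and the gradient of $f$ at $T_0$ has length $\|\log T_0\|_\Fr$.

In both cases, for every $T\in\cM$,
\[
\Lambda(T)-\Lambda(T_0)\geq\tfrac14d^2-\omega\big(\sqrt p+\|\log T_0\|_\Fr\big)d
\geq\tfrac18d^2-2\omega^2\big(\sqrt p+\|\log T_0\|_\Fr\big)^2 .
\]

\emph{Step 4: expectations.} We have $\log^4x\leq C(x+1/x)$ and $E\tr\bar S^{-1}=np/(n-p)\leq2p$, so $E\|\log T_0\|_\Fr^4\leq Cp^2$. For small $c_0$ and large $n/p$, \eqref{eq:mom} gives
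\[
E\omega^4\leq\big(C(p+2D)/(nr^2)\big)^{2D}\leq e^{-2D}.
\]
By \eqref{eq:zero} and Cauchy--Schwarz, $\Rr_I(T)-R_0\geq\frac14Ed^2-Cpe^{-D}$. Finally $p\leq(n/p)R_0$, and the factor $n/p$ is absorbed by decreasing the constant in the exponent.
\end{IEEEproof}

\section{Non-existence of a Uniformly Best Estimator}

\begin{theorem}\label{th:none}
Let $K\geq p\geq3$ and $N\geq2$. There is $\delta>0$ such that, for every $\Sigma_0\in\cM$, some non-randomized intrinsically unbiased estimator has risk at most $R_0-\delta$ at $\Sigma_0$. Consequently no intrinsically unbiased estimator has the smallest risk in that class simultaneously for all $\Sigma$.
\end{theorem}

Let $\Omega$ be the connected component of $\{\alpha:\det M(\alpha)\neq0\}$ containing $\alpha^0$. Where $M(\alpha)$ is invertible, put
\[
b(\alpha)=M(\alpha)^{-1}\ell(\alpha),\qquad
\Lambda_\alpha(z)=E_\alpha\Big\{f(W_z)-\sum_kb_k(\alpha)(\log W_z)_{kk}\Big\}.
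\]
We show that optimality of $T_0$ would produce a positive measure whose Laplace transform converges on $\Omega$, and hence on its convex hull. For $p\geq3$ that hull crosses the zero set of $\det M$, which leads to a contradiction.

\subsection{A necessary condition for optimality}

\begin{lemma}\label{lem:dual}
Suppose that every non-randomized intrinsically unbiased estimator has risk at least $R_0$ at $I$. Then $\Lambda_\alpha(z)\geq\Lambda_\alpha(0)$ for all $z\in\R^p$ and all $\alpha$ in the convex hull of $\Omega$ with $\det M(\alpha)\neq0$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a family of estimators.} Let $\xi(t)=(\log t_{jj}^2)_j$, so that $\xi(gu)=\xi(g)+\xi(u)$. Consider
\[
T=e^{-\bar\psi}\,t\,e^{\diag z}\,t^H,
\]
where $z$ is drawn from a finite set with probabilities $\pi_z(\xi(t))$. No external randomization is needed: the ancillary statistic $(S_1)_{11}/\bar S_{11}$ has a continuous law and is independent of $t$ by Basu's theorem.

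Put $h_0=f$ and $h_k(W)=(\log W)_{kk}$ for $1\leq k\leq p$. Define finite signed measures on $\R^p$ by $\nu_{z,k}(U)=E_{\alpha^0}\{h_k(W_z);\,\xi(u)\in U\}$. Let measures act on bounded functions by $(\nu\phi)(x)=\int\phi(x+y)\nu(dy)$. Composition of these operators is convolution, which is commutative. We have
\[
v_k(g):=E_gh_k(W_z)=\sum_z(\nu_{z,k}\pi_z)(\xi(g)).
\]
The off-diagonal entries of $E_g\log W_z$ vanish by sign symmetry. Thus $T$ is intrinsically unbiased exactly when $v_1,\ldots,v_p$ are identically $\bar\psi$, and its risk is then $2v_0-p\bar\psi^2$.

\emph{Step 2: exact unbiasedness.} Fix $z_0\in\R^p$ and a small $\epsilon>0$. For bounded functions $q_0,\ldots,q_p$, choose $z=\pm\epsilon e_j$ with probability $1/(4p)\pm q_j$, choose $z=z_0$ with probability $2\epsilon q_0$, and otherwise choose $z=0$. The change in $v_k$ from its value for $T_0$ is
\begin{equation}\label{eq:change}
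r_k^\epsilon+2\epsilon\sum_{j=0}^p(\sigma_{jk}^\epsilon q_j)(\xi(g)),\qquad
\sigma_{0k}^\epsilon=\nu_{z_0,k}-\nu_{0,k},\quad
\sigma_{jk}^\epsilon=\frac{\nu_{\epsilon e_j,k}-\nu_{-\epsilon e_j,k}}{2\epsilon}\ \ (j\geq1).
\end{equation}
Here the constants $r_k^\epsilon$ are sums of symmetric second differences, and so are $O(\epsilon^2)$. By Lemma~\ref{lem:geo} and dominated convergence, $\sigma_{jk}^\epsilon$ converges in total variation to a limit $\sigma_{jk}$. For $j\geq1$ the limit is obtained by differentiating $h_k(W_z)$ in $z_j$.

In the convolution algebra, let ${\sf A}^\epsilon$ be the determinant of $(\sigma_{jk}^\epsilon)_{j,k=0}^p$, and let ${\sf C}_j^\epsilon$ be the cofactor of entry $(j,0)$. Their limits are written ${\sf A}$ and ${\sf C}_j$. Then $\sum_j\sigma_{jk}^\epsilon*{\sf C}_j^\epsilon$ equals ${\sf A}^\epsilon$ for $k=0$ and vanishes for $k\geq1$.

Take a bounded continuous $\phi$ with $\inf{\sf C}_0\phi>0$, and set $q_j=\theta\,{\sf C}_j^\epsilon\phi+c_j$, where $c_0=0$. Choose the constants $c_1,\ldots,c_p$ to cancel $r_1^\epsilon,\ldots,r_p^\epsilon$ in \eqref{eq:change}. The total masses of $(\sigma_{jk}^\epsilon)_{j,k\geq1}$ tend to the invertible matrix $M(\alpha^0)$, so this is possible with $c_j=O(\epsilon)$. For a small fixed $\theta>0$ and all small $\epsilon$, the probabilities are valid. The estimator is intrinsically unbiased at every $\Sigma$, and
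\[
\Rr_I(T)=R_0+4\epsilon\theta\,({\sf A}\phi)(0)+o(\epsilon).
\]
The hypothesis forces $({\sf A}\phi)(0)\geq0$.

\emph{Step 3: a positive measure.} Since ${\sf C}_01=\det M(\alpha^0)>0$, adding a small constant to $\phi$ shows that ${\sf C}_0\phi\geq0$ implies $({\sf A}\phi)(0)\geq0$. Let $\phi$ range over the continuous functions on the one-point compactification of $\R^p$. Then ${\sf C}_0\phi\mapsto({\sf A}\phi)(0)$ is a well-defined positive functional on a subspace containing the constants. By the Hahn--Banach and Riesz theorems it is represented by a finite positive measure. Let $\gamma$ be the restriction of that measure to $\R^p$. Testing on functions that vanish at infinity gives
\begin{equation}\label{eq:conv}
{\sf A}=\gamma*{\sf C}_0,\qquad\gamma\geq0 .
\end{equation}

\emph{Step 4: Laplace transforms.} Write $\hat\nu(s)=\int e^{s\cdot y}\nu(dy)$ and $\alpha=\alpha^0+s$. The transforms of ${\sf A}$ and ${\sf C}_0$ converge absolutely and are holomorphic when all $\operatorname{Re}\alpha_j>0$. For real $s$, weighting by $e^{s\cdot\xi(u)}$ turns $E_{\alpha^0}$ into $a(s)E_\alpha$, where $a(s)=\prod_j\Gamma(\alpha_j)/\Gamma(\alpha_j^0)>0$. Thus $\hat{\sf C}_0(s)=a(s)^p\det M(\alpha)$. Where this is nonzero, the Schur complement formula gives
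\begin{equation}\label{eq:ratio}
\hat{\sf A}(s)/\hat{\sf C}_0(s)=a(s)\,[\Lambda_\alpha(z_0)-\Lambda_\alpha(0)].
\end{equation}

We use a classical fact \cite[Thm.~7.1.1]{Lukacs}. If a characteristic function agrees near zero with a function holomorphic in the disc of radius $\rho$, then the distribution has finite exponential moments of every order in $(-\rho,\rho)$.

Suppose $\alpha^0+s\in\Omega$ and $\hat\gamma(s)<\infty$. By \eqref{eq:conv}, the Fourier transform of $e^{s\cdot y}\gamma(dy)$ is $(\hat{\sf A}/\hat{\sf C}_0)(s+i\zeta)$ for small real $\zeta$. Applying the fact to its one-dimensional projections shows that $\hat\gamma$ is finite on a ball around $s$. The radius is bounded below on compact subsets of $\Omega$. Starting from $s=0$, finiteness therefore propagates along every path in $\Omega$. By H\"older's inequality it extends to the convex hull. There \eqref{eq:ratio} equals $\hat\gamma(s)\geq0$, and $z_0$ was arbitrary.
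\end{IEEEproof}

\subsection{The convex hull of $\Omega$}
We use $M$ and $\ell$ in any dimension, as indicated by the length of their argument. By \eqref{eq:ends} and \eqref{eq:DF}, $m_{p1}=\mu(\alpha_1,\alpha_p)$ for $p\geq2$. In particular,
\begin{equation}\label{eq:two}
M(x,y)=\begin{bmatrix}1-\mu&\mu\\ \mu&1-\mu\end{bmatrix},\qquad\mu=\mu(x,y).
\end{equation}

\begin{lemma}\label{lem:dec}
(i) Suppose $\alpha_j\to\infty$ for $j$ in a set $J$, while the other coordinates converge to a positive vector $\alpha'$. Then $M(\alpha)$ tends to the direct sum of the identity on $J$ and $M(\alpha')$.

(ii) If $\alpha=(\beta,\ldots,\beta,x,y)$ and $\beta\to\infty$, then $m_{jk}=O(1/\beta)$ for $j\geq p-1$ and $k\leq p-2$.
\end{lemma}
\begin{IEEEproof}
(i) Couple the matrices so that the off-diagonal entries are fixed, $u_{jj}\to\infty$ on $J$, and the principal submatrix on $J^c$ converges to $u'$. The matrix $\Phi_s(u)=(uu^H+s)^{-1}u$ is the upper right block of
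\[
\left(\begin{bmatrix}0&u\\u^H&0\end{bmatrix}-i\sqrt s\right)^{-1}.
\]
For fixed $s$, the Schur complement formula shows that the $J^c$ block of $\Phi_s(u)$ tends to $\Phi_s(u')$. For $j\in J$ and $s=\theta u_{jj}^2$, deleting the off-diagonal entries of $u$ changes the resolvent by $O(1/s)$. So $u_{jj}\Phi_s(u)_{jj}\to1/(1+\theta)$.

By Fatou's lemma in \eqref{eq:Pi}, every limit point of $\Pi(u)$ dominates $I\oplus\Pi(u')$ entrywise. Both matrices are stochastic, so they are equal. Bounded convergence gives (i).

(ii) Partition $u=\left[\begin{smallmatrix}u_1&0\\v&u_2\end{smallmatrix}\right]$ with $u_2$ of size two. Block inversion gives
\[
\Phi_s(u)_{12}=-(u_1u_1^H+s)^{-1}u_1v^H\,\Phi_s(u)_{22}.
\]
The relevant entries of $\Pi(u)$ therefore sum to at most $2\|u_1^{-1}\|^2\|v\|^2$. Each entry of $u_1^{-1}$ is a fixed polynomial in the Gaussian entries and the $1/u_{jj}$, and every term contains at least one of the latter. Hence the expectation is $O(1/\beta)$.
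\end{IEEEproof}

By Lemma~\ref{lem:tri}(iii), $\mu(a,a)$ is decreasing and $\mu(1,1)<\frac13$. Also $\mu(a,a)\geq w_0^2(a)\to1$ as $a\downarrow0$. So there is a unique $a_*\in(0,1)$ with $\mu(a_*,a_*)=\frac13$.

\begin{lemma}\label{lem:hull}
Let $p\geq3$, $x>0$ and $y>a_*$. Then $(\beta,\ldots,\beta,x,y)$ lies in the convex hull of $\Omega$ for all large $\beta$.
\end{lemma}
\begin{IEEEproof}
We first show that $\det M(a_*,v,a_*)>0$ for every $v>0$. Any $3\times3$ doubly stochastic matrix satisfies
\[
\det M=3\big[(m_{11}-\tfrac13)(m_{33}-\tfrac13)-(m_{13}-\tfrac13)(m_{31}-\tfrac13)\big].
\]
Here $m_{31}=\mu(a_*,a_*)=\frac13$. Reflection of $u$ in its antidiagonal preserves its law and reflects $\Phi_s(u)$ in the same way, so $m_{33}=m_{11}$. Lemma~\ref{lem:tri}(ii), with $k=1$ and $h(W)=(\log W)_{11}$, gives
\[
1-m_{11}=m_{21}+m_{31}=\mu(a_*,v)+\frac13+\frac{\mu(a_*,v)-\frac13}{v-a_*}.
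\]
Therefore
\begin{equation}\label{eq:square}
\det M(a_*,v,a_*)=3(v+1-a_*)^2\Big(\frac{\mu(a_*,v)-\mu(a_*,a_*)}{v-a_*}\Big)^2>0,
\end{equation}
since $a_*<1$ and $\mu$ has strictly negative partial derivatives.

By Lemma~\ref{lem:dec}(i) there is $\beta_0>1$ such that $\det M>0$ whenever all coordinates are at least $\beta_0$, in dimensions $3$ and $p$. By Lemma~\ref{lem:wishart}, increasing $n$ joins $\alpha^0$ to this region within $\Omega$. So $[\beta_0,\infty)^p\subset\Omega$.

In dimension three, consider the polygonal path
\[
(\beta_0,\beta_0,\beta_0)\to(\beta_0,\beta_1,\beta_0)\to(a_*,\beta_1,a_*)\to(a_*,x/2,a_*).
\]
As $\beta_1\to\infty$, $\det M(a,\beta_1,a)\to1-2\mu(a,a)\geq\frac13$ uniformly for $a\in[a_*,\beta_0]$. Together with \eqref{eq:square}, this shows that $\det M>0$ on the whole path when $\beta_1$ is large.

Now prefix $p-3$ coordinates equal to a large $\beta_2$. By Lemma~\ref{lem:dec}(i) and compactness, the determinant remains positive along the path. Hence $\alpha^*=(\beta_2,\ldots,\beta_2,a_*,x/2,a_*)\in\Omega$. For a strictly positive vector $w$ and small $\theta>0$, we also have $\alpha^*+w/\theta\in\Omega$. So $\alpha^*+w$ lies in the convex hull, which proves the lemma.
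\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:none}}
\begin{IEEEproof}
Suppose that the hypothesis of Lemma~\ref{lem:dual} holds. Fix $y\in(a_*,1)$. Since $\mu(0+,y)>\frac12$ and $\mu(y,y)<\frac13$, there is $x_1\in(0,y)$ with $\mu(x_1,y)=\frac12$. Take $0<x<x_1$ and $\alpha=(\beta,\ldots,\beta,x,y)$. For large $\beta$, $M(\alpha)$ is invertible by Lemma~\ref{lem:dec}(i) and \eqref{eq:two}. Lemmas~\ref{lem:dual} and~\ref{lem:hull}, with \eqref{eq:ends}, give
\begin{equation}\label{eq:second}
0\leq\partial_{z_p}^2\Lambda_\alpha(0)=\cD_p\ell_p-\sum_kb_k(\alpha)\,\cD_pm_{pk}.
\end{equation}

Let $\beta\to\infty$. Lemma~\ref{lem:tri}(ii) expresses $\ell_p$ and $\ell_{p-1}+\ell_p$ through $\cD_{p-1}F$ and $\cD_pF$, with coefficients depending only on $x,y$. So \eqref{eq:DF} shows that $(\ell_{p-1},\ell_p)\to\ell(x,y)$. Moreover $|\ell_j|\leq\sqrt{2F}=O(\log\beta)$ and $M(\alpha)^{-1}$ is bounded, so $b(\alpha)=O(\log\beta)$. By Lemma~\ref{lem:dec}(ii), the terms with $k\leq p-2$ disappear from \eqref{eq:second} and from the last two rows of $Mb=\ell$. Using \eqref{eq:two}, we are left with
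\begin{equation}\label{eq:contra}
0\leq\cD_2\ell_2-\frac{\ell_1-\ell_2}{1-2\mu}\,\cD_2\mu ,
\end{equation}
where all quantities are now two-dimensional and evaluated at $(x,y)$.

We have $\ell_1+\ell_2=\psi(x)+\psi(y)$ and $\ell_2=\cD_2F$. Keeping only the term $i=0$ in \eqref{eq:DF}, and using $y<1$,
\[
\ell_1-\ell_2\geq\psi(x)-\psi(y)+\frac2{(1+y)x}\geq\psi(x+1)-\psi(y)\geq\psi(1)-\psi(y)>0 .
\]
Let $x\uparrow x_1$. Then $1-2\mu\uparrow0$, while $\cD_2\mu$ has a strictly negative limit and $\cD_2\ell_2$ stays bounded. The right side of \eqref{eq:contra} tends to $-\infty$, a contradiction.

Hence some non-randomized intrinsically unbiased estimator has risk $R_0-\delta$ at $I$, with $\delta>0$. Transforming the data and the estimate by a congruence moves this improvement to any $\Sigma_0$. A uniformly best estimator would then have risk at most $R_0-\delta$ everywhere, contrary to Theorem~\ref{th:minimax}.
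\end{IEEEproof}

\section{Comparisons}

\subsection{The intrinsic Cram\'er--Rao bound}
Let $R_*$ be the infimum of $\Rr_\Sigma(T)$ over intrinsically unbiased estimators. It does not depend on $\Sigma$, and it is the best possible bound of Cram\'er--Rao type on the risk. Theorems~\ref{th:point} and~\ref{th:none} give
\[
(1-Ce^{-cn/p})R_0\leq R_*\leq R_0,
\]
with strict inequality on the right for $p\geq3$. For fixed $p$, $R_*$ therefore has the same expansion in powers of $1/n$ as \eqref{eq:R0}, beginning
\[
R_*=\frac{p^2}n+\frac{7p^3-p}{12n^2}+O(n^{-3}).
\]
Apart from an exponentially small amount, the excess of $R_0$ over $p^2/n$ cannot be avoided without intrinsic bias. The last term in Theorem~\ref{th:point} shows also that any intrinsically unbiased estimator as good as $T_0$ at $\Sigma$ is exponentially close to $T_0$ in mean square there.

\subsection{The sample Fr\'echet mean}
If $T$ has bias vector field $a\Sigma$ for a constant $a$, then $e^{-a}T$ is intrinsically unbiased and $\Rr_\Sigma(T)=\Rr_\Sigma(e^{-a}T)+pa^2$. By Theorem~\ref{th:minimax}, the minimax risk in this class is $R_0+pa^2$, attained by a multiple of $\bar S$.

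Zhuang and Walden \cite{ZW2} showed that the sample Fr\'echet mean $\hat P$ and the sample mean have constant risks and bias fields of this form, with coefficients $a_0(K)$ and $a_0(NK)$ satisfying $a_0^2(K)>a_0^2(NK)$. As a by-product, for all $p$ and all $N\geq2$,
\[
\Rr(\hat P)\geq R_0+pa_0^2(K)>R_0+pa_0^2(NK)=\Rr(\bar S).
\]

\subsection{Estimators with general bias}
A restriction on the bias is essential in Theorem~\ref{th:minimax}. For fixed $z$, the estimator $e^{-\bar\psi}te^{\diag z}t^H$ has constant risk, with derivative $2(\ell_p-\bar\psi)$ in $z_p$ at zero. For $p\geq2$, \eqref{eq:DF} gives $\ell_p<\psi(n-p+1)<\bar\psi$. So $T_0$ is not minimax among all estimators. This is the effect found by James and Stein \cite{JS} for another loss.

\subsection{Scalar and bivariate cases}
For $p=1$, intrinsic unbiasedness means that $\log T$ is unbiased for $\log\Sigma$. The classical Lehmann--Scheff\'e theorem then makes $T_0$ uniformly best. For $p=2$, Theorems~\ref{th:minimax} and~\ref{th:point} apply, but the path in Lemma~\ref{lem:hull} needs three coordinates. We have not determined whether $R_*=R_0$ in that case.

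\section{Conclusions}
We have shown that, among all intrinsically unbiased ways of combining two or more complex Wishart matrices, the rescaled sample mean is (i) exactly minimax, and (ii) optimal at each covariance matrix up to a relative error exponentially small in $n/p$. Its risk \eqref{eq:R0} is an attainable benchmark for intrinsic performance analysis. For $p\geq3$ no intrinsically unbiased estimator is exactly optimal everywhere, despite the presence of a complete sufficient statistic.

\end{document}
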